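# Approximation of the $k$-mer Spectrum Beyond the Logarithmic Barrier, and Applications to Metagenomics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many $k$-mers of a metagenome have frequency at least $\theta$, and what fraction of the data do they account for? If a read contains $\ell$ $k$-mers, it takes on the order of $T=1/(\theta\ell)$ reads to see a given $k$-mer of frequency $\theta$ even once. For independent samples of unstructured labels, such aggregate questions can be answered with a logarithmic factor fewer samples, and this is known to be optimal.

We show that overlaps among reads break this barrier, and we determine by how much. We consider error-free reads drawn uniformly from circular genomes with arbitrary abundances. Repeats are allowed, subject to a known bound $\beta$ on the probability that a read contains the end of a unitig of the de Bruijn graph. For fixed accuracy, large $T$, and $\beta$ between $(\ln T)^4/T$ and a small constant, the number of reads required is
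$$\Theta\!\left(\frac{T}{\ln T\,\ln(1/\beta)}\right).$$
The upper bound holds for all $k$ and all $\ell\ge2$, and the lower bound for $3\log_2(1/\theta)\le k\le\ell$. In the same model, an $O(1/(\ln T\ln(1/\beta)))$ fraction of datasets of $T$ reads suffices to approximate their normalized $k$-mer histograms and their Bray–Curtis distance to a fixed additive error. When $\beta$ is polynomially small, the number of unseen $k$-mers can thus be extrapolated from $n$ reads by a factor of order $\ln^2 n$, where the classical limit is $\ln n$.

## 1 Introduction

Many analyses of sequencing data use $k$-mers only through their *spectrum*, which records how many $k$-mers have each abundance. Examples are the choice of assembly parameters [6], the estimation of the total genome length of a community [9], and the computation of ecological distances between metagenomes [4]. Exact counters [12] and streaming sketches [13] obtain the spectrum by reading the whole input.

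Pellegrina, Pizzi, and Vandin [15] asked what can be guaranteed when only a sample is processed. Their algorithm SAKEIMA approximates the $k$-mers of frequency at least $\theta$ from about $\theta^{-1}\log(1/\theta)$ sampled occurrences, and they showed experimentally that its output gives good estimates of distances between metagenomes. SPRISS [18] samples whole reads, and treats the dependence among the $k$-mers of a read as an obstacle in the analysis. Both methods *list* the frequent $k$-mers, so both must see them. Spectra and distances do not require such a list.

For independent samples of unstructured labels, the possible saving is well understood. From $N$ samples, Valiant and Valiant [19, 20] recover the spectrum down to frequency of order $1/(N\log N)$, and show that one cannot go lower. Orlitsky, Suresh, and Wu [14] prove that the number of unseen species can be extrapolated by a factor of order $\log N$ and no further; sharper rates are in [17]. The $L_1$ distance admits the same logarithmic saving [10]. Recent work [7] considers observations that are general sets of dependent items.

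Reads have more structure than this. They overlap, and a chain of overlapping reads usually comes from a region of constant abundance. Following Lander and Waterman [11], the sizes of such chains have been used to fit parametric models of viral communities [1, 2]. Two questions arise: (i) whether overlaps provably allow more than the logarithmic saving, with no model for the abundances and in the presence of repeats; and (ii) what the true limit is. To our knowledge, neither has been answered.

**Our Contribution.** We answer both questions for error-free reads drawn uniformly from circular genomes. The relevant parameter is the *fragmentation* $\beta$, the probability that a read contains the end of a unitig. For genomes of length $G$ with no repeated $k$-mer, $\beta=\ell/G$. Our results are asymptotic, and they assume that $\beta$ is below a constant that depends on the accuracy.

First, we give an algorithm, SOJU (Spectrum from Overlaps by Jumps along Unitigs), that estimates any regular statistic of the spectrum of one or two communities. It saves a factor of order $\ln T\cdot\ln\min\{1/\beta,T\}$ over the $T$ reads needed to see a $k$-mer of frequency $\theta$. It needs an upper bound on $\beta$, and no other knowledge of the genomes. Hence, when $\ell$ is at most polynomial in $n$, a sample of $n$ reads is *more* informative about the spectrum than $n\ell$ independent $k$-mers treated as labels, by a factor that grows as $\beta$ decreases.

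Second, we prove a matching lower bound for all algorithms, for fixed accuracy, $\beta\ge(\ln T)^4/T$, and $3\log_2(1/\theta)\le k\le\ell$.

Third, we transfer both bounds to statistics of finite datasets, including the number of distinct $k$-mers and the Bray–Curtis distance.

We build on the use of polynomial approximation and moment matching in [10, 14, 19]. The new step in the algorithm is to evaluate a polynomial along a chain of overlapping reads while keeping its expectation under control when the chain crosses an undetected branching. The new step in the lower bound is to cancel, by means of a few short genomes, the information carried by long chains.

## 2 Preliminaries

Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$ and integers $k\ge1$, $\ell\ge2$, and let $L=k+\ell-1$. A *community* $\mathcal C$ is a finite collection of circular strings, called genomes, with a probability distribution $w$ on their positions that is positive and constant on each genome. Let $A(x)$ be the $k$-mer starting at position $x$.

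A *read* is the string of length $L$ that starts at a position $x\sim w$. It contains $A(x),\dots,A(x+\ell-1)$ at *offsets* $0,\dots,\ell-1$. Reads are independent, and their positions are not observed. The *frequency* of a $k$-mer is $f(A)=\sum_{x:A(x)=A}w(x)$. Given a threshold $\theta$, we always write
$$T=\frac1{\theta\ell}.$$

### 2.1 Frequent $k$-mers, Unitigs, and Approximations

The *de Bruijn graph* of $\mathcal C$ has the $k$-mers $A(x)$ as vertices and the pairs $(A(x),A(x+1))$ as edges. Keep an edge $(A,B)$ only if it is the unique edge leaving $A$ and the unique edge entering $B$. Then delete one edge from each remaining cycle. The resulting paths, which may be single vertices, are the *unitigs*.

If $B$ follows $A$ in a unitig, the occurrences of $B$ are exactly the positions that follow occurrences of $A$. In particular, $f$ is constant on each unitig.

**Definition 1.** The *fragmentation* of $\mathcal C$ is the probability that a read contains the last $k$-mer of some unitig.

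Let $FK(\theta)=\{A:f(A)\ge\theta\}$ be the set of frequent $k$-mers, and let $F(\theta)=\sum_{A\in FK(\theta)}f(A)$ be their mass. As in [15], we allow some slack below the threshold.

**Definition 2.** An *$\varepsilon$-approximation of the spectrum at $\theta$* is a pair $(\hat F,\hat N)$ such that
$$F(\theta)-\varepsilon\le\hat F\le F((1-\varepsilon)\theta)+\varepsilon,\qquad |FK(\theta)|-\frac\varepsilon\theta\le\hat N\le|FK((1-\varepsilon)\theta)|+\frac\varepsilon\theta .$$

To cover distances as well, we consider two communities $\mathcal C_1,\mathcal C_2$, which may be equal. Their *pooled community* has weights $\bar w=(w_1+w_2)/2$ on the union of their genomes, and frequencies $\bar f=(f_1+f_2)/2$. For $u\in\mathbb R^2$ we write $|u|=|u_1|+|u_2|$.

**Definition 3.** A Lipschitz function $h:[0,\infty)^2\to\mathbb R$ is *$K$-regular* if $|h|\le K$ and $(1+|u|)\,|\partial_dh(u)|\le K$ almost everywhere, for $d=1,2$. Its *spectral statistic* is
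$$S(h)=\sum_A\bar f(A)\,h\!\left(\frac{f_1(A)}\theta,\frac{f_2(A)}\theta\right).$$

### 2.2 Simple Bounds and Main Results

A $k$-mer of frequency $\theta$ appears in a read with probability at most $1/T$. Listing the frequent $k$-mers therefore takes $\Omega(T)$ reads. Our first result shows that spectral statistics take far fewer.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\in(0,1)$, $K\ge1$, $0<\beta\le c(\varepsilon/K)^2$, and $T\ge T_0(\varepsilon,K)$. For every $K$-regular $h$ there is an algorithm that draws at most*
$$C\,\frac{K^2}{\varepsilon^2}\cdot\frac{T}{\ln T\,\ln\min\{1/\beta,T\}}$$
*reads and returns $\hat S$ with $\mathbb E|\hat S-S(h)|\le\varepsilon$, whenever the pooled community has fragmentation at most $\beta$.*

Our second result shows that a small constant multiple of this sample size does not even separate two opposite spectra.

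**Theorem 2.** *For every $\eta\in(0,1/2)$ there are $c_\eta,\beta_0,T_0>0$ with the following property. Let $T\ge T_0$, $(\ln T)^4/T\le\beta\le\beta_0$, and $3\log_2(1/\theta)\le k\le\ell$. No algorithm that draws at most*
$$c_\eta\,\frac{T}{\ln T\,\ln(1/\beta)}$$
*reads distinguishes $F(\theta)\ge1-\eta$ from $F(\eta\theta)\le\eta$ with probability at least $2/3$ on all communities of fragmentation at most $\beta$.*

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. For large $T$, $(\ln T)^4/T\le\beta\le\beta_0(\varepsilon)$, and $3\log_2(1/\theta)\le k\le\ell$, an $\varepsilon$-approximation of the spectrum at $\theta$, correct with probability $2/3$ on all communities of fragmentation at most $\beta$, takes $\Theta_\varepsilon\big(T/(\ln T\ln(1/\beta))\big)$ reads.*

*Proof.* Let $\psi(v)$ be $0$ for $v\le1-\varepsilon$, be $1$ for $v\ge1$, and be linear in between. With $v=|u|/2$, the functions $\psi(v)$ and $\psi(v)/v$ are $O(1/\varepsilon)$-regular. Take $\mathcal C_1=\mathcal C_2$. Theorem 1 with accuracy $\varepsilon/6$, together with Markov's inequality, gives $\hat F$ and $\theta\hat N$. For the lower bound, apply Theorem 2 with $\eta<1/2-\varepsilon$ and compare $\hat F$ with $1/2$. ∎

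## 3 Bounds and Algorithms from Overlapping Reads

This section proves Theorem 1. The idea is to estimate the cosine transform of the spectrum in the variable $\sqrt\Lambda$, where $\Lambda$ is an expected read count. One Poisson count gives an unbiased estimate of $\cos(2\tau\sqrt\Lambda)$ of size $e^{O(\tau^2)}$. A chain of $m$ overlaps gives $m$ independent counts with the same mean, and hence an estimate of $\cos(2m\tau\sqrt\Lambda)$ of size $e^{O(m+m\tau^2)}$. The variance allows $m\tau^2$ of order $\ln n$, and the branchings allow $m$ of order $\ln(1/\beta)$. So $(m\tau)^2$ can be as large as the product of the two logarithms.

We start with two reductions. Dividing $h$ and $\varepsilon$ by $K$, we assume $K=1$. Next, we replace $w_1,w_2$ by $(3w_1+w_2)/4$ and $(w_1+3w_2)/4$, from which we can draw reads, and we replace $h$ by
$$h\big((3u_1-u_2)_+/2,\ (3u_2-u_1)_+/2\big).$$
This changes neither the pooled community nor $S(h)$. The new $h$ is $2$-regular and bounded by $1$. Now $\bar w\le2w_d$ for $d=1,2$, and all three communities have the same genomes and unitigs.

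For a large absolute constant $C_0$, set
$$\Omega=\frac{C_0}\varepsilon,\qquad n=\left\lceil\frac{10^5\,\Omega^2\,T}{\ln T\,\ln\min\{1/\beta,T\}}\right\rceil,\qquad m=\left\lfloor\frac{\ln\min\{1/\beta,n\}}{140}\right\rfloor .$$
For small $c$ and large $T_0$ we have $m\ge1$, $\sqrt T\le T/\ln^2T\le n\le T$, and
$$30^m\le\min\{1/\beta,n\}^{1/40},\qquad \Omega^2\le\frac{nm\ln n}{80\,T}.\tag{1}$$
In this section $o(1)$ refers to $T\to\infty$ with $\varepsilon$ fixed, uniformly in everything else.

### 3.1 Buckets of Reads

Fix one of the two communities, with weights $w$ and frequencies $f$. Let $s=\lfloor(\ell+1)/3\rfloor$, so that $s\ge\ell/4$ and $3s-1\le\ell$. As in hash-based sketching [5], *mark* each $k$-mer independently with probability $1/s$.

A read *falls in bucket $A$* if its first marked offset is smaller than $s$ and holds $A$. It *points to $B$* if, in addition, its next marked offset lies at a distance in $[s,2s-1]$ from the first and holds $B$. Each read falls in at most one bucket. Given the marks, let $p(A)$ be the probability that a read falls in bucket $A$.

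The following property holds whatever the repeat structure is.

**Proposition 1.** *For every choice of marks and every $B$, a read points to $B$ with probability at most $p(B)$.*

*Proof.* We may assume that $B$ is marked. Let $\mathcal Z$ be the set of occurrences of $B$ whose $s-1$ preceding positions hold unmarked $k$-mers. For $z\in\mathcal Z$, the reads starting at $z-s+1,\dots,z$ fall in bucket $B$. These sets of starts are disjoint, so $p(B)\ge s\,w(\mathcal Z)$.

A read that points to $B$ does so at some $z\in\mathcal Z$. It starts at one of the $s$ positions ending at the last marked position before $z$. Such reads have total probability at most $s\,w(\mathcal Z)$. ∎

### 3.2 Probing a Chain of Overlaps

We first estimate a trigonometric function from a single count. Consider the normalized even Hermite polynomials
$$z_N(t)=\sum_{j=0}^N\frac{N!}{(N-j)!}\,\frac{(-4t^2)^j}{(2j)!}.$$
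For $\tau\ge0$ and $0\le\delta\le1/2$, define
$$v_\delta(N)=(1-\delta)^N\,\frac{1-z_N\big(\tau/\sqrt{1-\delta}\big)}2 .$$

**Proposition 2.** *We have $v_\delta(0)=0$ and $|v_\delta(N)|\le(1-\delta)^Ne^{2\tau^2}$. If $N\sim\mathrm{Poisson}(\Lambda)$, then $\mathbb E\,v_\delta(N)=e^{-\delta\Lambda}\sin^2(\tau\sqrt\Lambda)$.*

*Proof.* The first claim follows from $z_0=1$. The expectation follows from the power series of the cosine and the identity
$$\mathbb E\big[(1-\delta)^NN(N-1)\cdots(N-j+1)\big]=e^{-\delta\Lambda}\big((1-\delta)\Lambda\big)^j.$$

For $N\ge1$, comparing coefficients gives $z_N''-2tz_N'+4Nz_N=0$. Thus $E(t)=z_N^2+(z_N')^2/(4N)$ satisfies $E(0)=1$ and $E'=t(z_N')^2/N\le4tE$ for $t\ge0$. Hence $|z_N(t)|\le e^{t^2}$, which gives the bound. ∎

Let $c_0=1,c_1,\dots,c_m$ be the coefficients in the identity
$$\cos(2m\varphi)=\sum_{j=0}^mc_j\sin^{2j}\varphi .\tag{2}$$
They are the coefficients in $q$ of the $m$-th Chebyshev polynomial evaluated at $1-2q$. Their signs alternate, so $\sum_j|c_j|$ is the value of that polynomial at $3$, which is at most $6^m$. With the convention $0^0=1$, set
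$$\gamma_0=1-(1-1/s)^s\ge\tfrac12,\qquad\gamma=(1-1/s)^{s-1}\gamma_0\ge\tfrac15,$$
and let $\delta_1=n^{-1/10}$ and $\delta_i=n^{-1/5}$ for $i\ge2$.

Let $X$ be a sample of $\mathrm{Poisson}(n)$ reads. A *probe* of $X$ starts from an additional read $r$, whose position $x$ we call the *root*. It draws fresh marks and performs the following steps for $i=1,\dots,m$.

1. If $r$ points to no $k$-mer, or to one of $A_1,\dots,A_{i-1}$, stop. Otherwise let $A_i$ be the $k$-mer it points to.
2. *Open* bucket $A_i$, and let $N_i$ be the number of reads of $X$ in it.
3. If $N_i=0$, stop. Otherwise replace $r$ by a uniformly chosen read of the bucket.

Let $J$ be the number of opened buckets. For $\omega\in[0,\Omega]$, put $\tau=\omega/(2m\sqrt{ns\theta})$. The output of the probe is $Y(\omega)=0$ if $J=0$, and otherwise
$$Y(\omega)=\frac1{\gamma_0\gamma}\left[(1-\delta_1)^{N_1}+\sum_{j=1}^Jc_j\,\gamma^{1-j}\prod_{i=1}^jv_{\delta_i}(N_i)\right].\tag{3}$$

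Call a root $x$ *good* if none of $A(x),\dots,A(x+m\ell-1)$ is the last $k$-mer of a unitig, and *bad* otherwise. Since $\bar w$ is invariant under shifts, a root drawn from $\bar w$ is bad with probability at most $m\beta$.

**Proposition 3.** *Fix a root $x$, and let $y_x(\omega)=\mathbb E\,Y(\omega)$. The following hold for all $\omega\in[0,\Omega]$.*

*(a) $|Y(\omega)|\le W:=2n^{1/20}$.*

*(b) $y_x(\omega)=\int\cos(\omega t)\,d\nu_x(t)$, where $\nu_x$ is a signed measure of norm at most $2\cdot30^m$.*

*(c) If $x$ is good, $f=f(A(x))$, and $\Lambda=nsf$, then*
$$\big|y_x(\omega)-e^{-\delta_1\Lambda}\cos\big(\omega\sqrt{f/\theta}\big)\big|\le n^{-3/40}.$$

*Proof.* (a) The coefficients in (3) have total absolute value at most $2\cdot30^m\le2n^{1/40}$. Since $s\theta\ge1/(4T)$, (1) gives $2m\tau^2\le2\Omega^2T/(mn)\le(\ln n)/40$. Now apply Proposition 2.

(b) Consider the *extended probe*, which does not stop at an empty bucket. It continues with a fictitious read, drawn from the law of a read conditioned on falling in that bucket. This law exists by Proposition 1. The output is unchanged, because $v_\delta(0)=0$.

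Given the marks, the buckets are independent, and bucket $A$ holds $\mathrm{Poisson}(np(A))$ reads. The read selected in a bucket is independent of its count. Hence the sequence of distinct buckets opened by the extended probe is independent of all counts. Given the marks and this sequence, the $j$-th product in (3) has expectation
$$\prod_{i\le j}e^{-\delta_inp(A_i)}\sin^2\!\big(\tau\sqrt{np(A_i)}\big).\tag{4}$$
As a function of $\omega$, this is a combination of cosines whose coefficients have total absolute value at most $1$. The same holds for the expectation of $(1-\delta_1)^{N_1}$, which is constant in $\omega$. Averaging proves (b).

(c) The $k$-mers $A(x),\dots,A(x+m\ell-1)$ are distinct, so their marks are independent. Every occurrence of one of them lies within an occurrence of the whole stretch.

It follows that the extended probe opens a $j$-th bucket exactly when the first marked offset of the stretch is below $s$ and the next $j$ gaps between marks lie in $[s,2s-1]$. This event involves only offsets up to $s-1+m(2s-1)<m\ell$, and it has probability $\gamma_0\gamma^j$. Every occurrence of an opened $A_i$ is preceded by $s-1$ unmarked $k$-mers, so $p(A_i)=sf$. By (4),
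$$y_x(\omega)=e^{-\delta_1\Lambda}\Big[1+\sum_{j=1}^mc_j\,e^{-(j-1)\delta_2\Lambda}\sin^{2j}(\tau\sqrt\Lambda)\Big].$$
Removing the factors $e^{-(j-1)\delta_2\Lambda}$ changes this by at most
$$6^mm\,\delta_2\Lambda e^{-\delta_1\Lambda}\le30^m\delta_2/\delta_1\le n^{-3/40}.$$
The claim follows from (2), since $2m\tau\sqrt\Lambda=\omega\sqrt{f/\theta}$. ∎

Part (b) is what makes branchings tolerable. A bad root can produce an output as large as $W$, but its expectation is only exponential in $m$.

We next show that many probes can share one sample. Let $X_1,X_2$ be independent samples of $\mathrm{Poisson}(n)$ reads from the two communities. Draw $n_0=\lceil n^{1/4}\rceil$ independent roots from $\bar w$. From each root, run one probe of $X_1$ and one of $X_2$, with independent marks and choices, and call the outputs $Y_1,Y_2$. Let $Z(\omega_1,\omega_2)$ be the average of $Y_1(\omega_1)Y_2(\omega_2)$ over the roots.

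**Proposition 4.** *For every $\omega\in[0,\Omega]^2$, we have $\mathbb E|Z(\omega)-\mathbb EZ(\omega)|=O(n^{-1/40})$.*

*Proof.* Call a bucket *heavy* if $p(A)>n^{-3/4}$. For the analysis, truncate each probe just before it opens a heavy bucket. Every term that is lost from (3) carries the factor $(1-\delta_i)^{N_i}$ of that bucket. The expected change in an output is therefore at most $W\exp(-n^{1/20})$, and it suffices to treat truncated probes.

Let $V$ be the product of the two truncated outputs for one root, so that $|V|\le W^2$. Given the samples, the $n_0$ products are independent. Their average thus has variance at most
$$W^4/n_0+\operatorname{Var}\big(\mathbb E[V\mid X_1,X_2]\big).$$
The first term is $O(n^{-1/20})$. By Jensen's inequality, it suffices to bound the second term with both sets of marks fixed.

A probe opens bucket $B$ at step $i$ with probability at most $2p(B)$. For $i=1$ this follows from $\bar w\le2w$ and Proposition 1. A newly opened bucket is independent of the past, so by induction the probability at the next step is at most
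$$\sum_A2p(A)\Pr(\text{a read points to }B\mid\text{it falls in bucket }A)\le2p(B).$$

We now use a coupling for algorithms that rarely read any given input, as in [3]. Write $V=V(X,\xi)$, where $X$ lists the contents of the buckets of both samples, and $\xi$ consists of the root and the random choices. Let $X',\xi'$ be independent copies. The variance to be bounded equals
$$\mathbb E[V(X,\xi)V(X,\xi')]-\mathbb E[V(X,\xi)V(X',\xi')].$$
Let $X''$ agree with $X$ on the buckets opened in the run $(X,\xi)$, and with $X'$ elsewhere. Then $(X'',\xi,\xi')$ has the same law as $(X,\xi,\xi')$, and $V(X'',\xi)=V(X,\xi)$. Moreover, $V(X'',\xi')=V(X',\xi')$ unless the independent runs $(X,\xi)$ and $(X',\xi')$ open a common bucket. This has probability at most
$$\sum_{d=1,2}\ \sum_{A\text{ not heavy}}(2m\,p_d(A))^2\le8m^2n^{-3/4}.$$
So the second term is at most $16W^4m^2n^{-3/4}=O(n^{-1/20})$. ∎

### 3.3 SOJU: An Algorithm to Approximate the Spectrum

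Let $M=\ln^3T$, and split $h$ as
$$h_{\rm low}(u)=h(u)\min\{1,(2-|u|/M)_+\},\qquad h_{\rm high}=h-h_{\rm low}.$$
The function $g(t_1,t_2)=h_{\rm low}(t_1^2,t_2^2)$ is even in each variable and $O(1)$-Lipschitz. It satisfies $|g|\le1$ and $\int|g|=O(M)$.

Let $\kappa$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Let $g_\Omega$ be the convolution of $g$ with $\Omega^2\kappa(\Omega t_1)\kappa(\Omega t_2)$. Then $|g_\Omega|\le1$ and $|g_\Omega-g|=O(1/\Omega)$. Fourier inversion gives
$$g_\Omega(t)=\int_{[0,\Omega]^2}a(\omega)\cos(\omega_1t_1)\cos(\omega_2t_2)\,d\omega,\qquad\int|a|=O(M\Omega^2).\tag{5}$$
The function $a$ does not depend on the data.

> **Algorithm 1: SOJU**
>
> **Input:** reads of $\mathcal C_1$ and $\mathcal C_2$; parameters $\theta,\beta,\varepsilon$; function $h$.
> **Output:** an estimate of $S(h)$.
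>
> 1. For $d=1,2$, draw a sample $X_d$ of $\mathrm{Poisson}(n)$ reads of $\mathcal C_d$.
> 2. Draw $n_0$ further reads of the pooled community, and perform lines 3–5 for each such read $r$.
> 3. Run independent probes of $X_1$ and $X_2$ from $r$, with outputs $Y_1$ and $Y_2$.
> 4. For $d=1,2$, let $\hat u_d$ be $T/n$ times the number of reads of $X_d$ that contain the first $k$-mer of $r$.
> 5. Record $\int a(\omega)Y_1(\omega_1)Y_2(\omega_2)\,d\omega+h_{\rm high}(\hat u)$.
> 6. Return the average of the recorded values.

*Proof of Theorem 1.* For a root $x$, let $u(x)=(f_1(A(x)),f_2(A(x)))/\theta$. Then $S(h)=\mathbb E_{x\sim\bar w}\,h(u(x))$. We treat the two terms of line 5 separately.

*Low frequencies.* The average of the first terms is $\int aZ$. By (5) and Proposition 4, its expected distance from its mean is $o(1)$. Given the root, the two probes are independent. The mean is therefore $\mathbb E_x\,b(x)$, where
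$$b(x)=\int a(\omega)\,y_{1,x}(\omega_1)\,y_{2,x}(\omega_2)\,d\omega .$$

For a good root, write $u=u(x)$. Proposition 3(c) and (5) give
$$b(x)=e^{-\delta_1ns\theta|u|}\,g_\Omega(\sqrt{u_1},\sqrt{u_2})+o(1)=h_{\rm low}(u)+O(1/\Omega)+o(1).$$
The last step uses $ns\theta\le1$ and the fact that $h_{\rm low}$ vanishes for $|u|>2M$.

For any root, Proposition 3(b) gives $b(x)=\iint g_\Omega\,d\nu_{1,x}\,d\nu_{2,x}$, so $|b(x)|\le4\cdot30^{2m}$. By (1), bad roots contribute a bias of at most $m\beta(4\cdot30^{2m}+1)\le5\sqrt\beta$.

*High frequencies.* The function $h_{\rm high}$ is bounded, and its partial derivatives are $O(1/(M+|u|))$. Distinguishing whether or not $|\hat u-u|\le(M+|u|)/2$, we obtain
$$|h_{\rm high}(\hat u)-h_{\rm high}(u)|=O\!\left(\frac{|\hat u-u|}{M+|u|}\right).$$
If $x$ is good, $A(x)$ cannot occur twice in a read, so the count in line 4 is $\mathrm{Poisson}(nu_d/T)$. The expected error for this root is then
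$$O\!\left(\frac{\sqrt{|u|T/n}}{M+|u|}\right)=O\big(\sqrt{T/(nM)}\big)=o(1).$$
Bad roots contribute at most $2m\beta\le2\sqrt\beta$. The average of $h_{\rm high}(u(x))$ over the roots differs from $S(h_{\rm high})$ by at most $n_0^{-1/2}$ in expectation.

The total expected error is $O(1/\Omega)+O(\sqrt\beta)+o(1)$, which is at most $\varepsilon/2$ for suitable $C_0$, $c$, and $T_0$. Finally, we return $0$ if either Poisson variable in line 1 exceeds $2n$. This adds $o(1)$ to the error and bounds the number of reads by $5n$. ∎

## 4 A Matching Lower Bound

This section proves Theorem 2. We construct two random communities whose samples have almost the same law. Most of their reads come from long genomes, whose abundances have about $\ln(1/\beta)$ matching moments. Chains of overlaps would still reveal the higher moments. We cancel these with short genomes, which produce less than a $\beta$ fraction of the reads.

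### 4.1 The Law of the Reads of a Random Genome

Let $\mathbb A$ be the space of finite signed measures on finite bags of strings of length $L$. We equip it with the $\ell_1$ norm, and with convolution under union of bags as its product. It is a commutative Banach algebra, whose unit is the point mass on the empty bag. The law of a union of independent samples is the product of their laws.

For a genome of length $G\ge L$ with *coverage* $\lambda$, we draw $\mathrm{Poisson}(G\lambda/L)$ reads at uniform positions, and we call $G\lambda/L$ its *intensity*. Let $P_G(\lambda)\in\mathbb A$ be the law of these reads when the letters of the genome are independent and uniform.

The next result is a cluster expansion. Its proof follows the spanning-tree bounds of [16] and [8].

**Proposition 5.** *There are elements $\rho_{G,j},\rho_j\in\mathbb A$ of norm at most $11^j$ such that $\rho_{G,j}=\rho_j$ whenever $G>jL$, and*
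$$P_G(\lambda)=\exp\Big(\frac GL\sum_{j\ge1}\rho_{G,j}\lambda^j\Big)\qquad\text{for }0\le\lambda<1/11 .$$

*Proof.* For $x\in\mathbb Z_G^N$, let $I(x)$ be the law of the bag of reads starting at $x_1,\dots,x_N$. With $y=\lambda/L$,
$$P_G(\lambda)=e^{-Gy}\sum_{N\ge0}\frac{y^N}{N!}\sum_{x\in\mathbb Z_G^N}I(x).\tag{6}$$
Let $\Gamma_x$ be the graph on $\{1,\dots,N\}$ that joins two reads when they share a position. Since the letters are independent, $I(x)$ factors over the components of $\Gamma_x$.

For a graph $\Gamma$, let $\chi(\Gamma)$ be the sum of $(-1)^{|E|}$ over the edge sets $E$ of its connected spanning subgraphs. Penrose's inequality [16] states that $|\chi(\Gamma)|$ is at most the number of spanning trees of $\Gamma$. Define
$$U(x)=\sum_\pi\chi(\Gamma_x/\pi)\prod_{B\in\pi}I(x_B).$$
Here $\pi$ ranges over the partitions of $\{1,\dots,N\}$ into blocks that are connected in $\Gamma_x$, and $\Gamma_x/\pi$ is the simple graph obtained by contracting the blocks.

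Let $\pi'$ range over all partitions of $\{1,\dots,N\}$. Grouping edge sets by their components gives
$$\sum_{\pi'}\prod_{B'\in\pi'}U(x_{B'})=\sum_\pi\prod_{B\in\pi}I(x_B)\sum_{E\subseteq E(\Gamma_x/\pi)}(-1)^{|E|}=I(x),$$
because the inner sum vanishes unless $\pi$ is the partition into components. The exponential formula now gives the claimed identity of formal power series, with
$$\rho_{G,j}=\frac{L^{1-j}}{G\,j!}\sum_{x\in\mathbb Z_G^j}U(x)-\mathbf 1_{\{j=1\}}.$$

Every pair consisting of $\pi$ and a spanning tree of $\Gamma_x/\pi$ arises by contracting some of the edges of a spanning tree of $\Gamma_x$. So $\|U(x)\|$ is at most $2^{j-1}$ times the number of spanning trees of $\Gamma_x$. Each of the $j^{j-2}$ labeled trees is contained in $\Gamma_x$ for at most $G(2L)^{j-1}$ vectors $x$. Hence
$$\|\rho_{G,j}\|\le\frac{4^{j-1}j^{j-2}}{j!}+\mathbf 1_{\{j=1\}}\le11^j,$$
and the series converge absolutely for $\lambda<1/11$.

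Finally, $U(x)=0$ unless $\Gamma_x$ is connected. When $G>jL$, a connected set of $j$ reads cannot wrap around the genome. In that case $\rho_{G,j}$ does not depend on $G$. ∎

### 4.2 Imitating Long Genomes with Short Ones

We need a standard consequence of the duality between polynomials and moments.

**Proposition 6.** *Let $a,\xi>0$, let $d\ge1$ be an integer, and put $B=\exp(3d\sqrt{a/\xi})$. Each of the following conditions is met by some signed measure $\sigma$ supported on at most $d+2$ points of $[a,a+\xi]$.*

*(i) For given $t\in[0,a]$: $\|\sigma\|\le B$, and $\int\lambda^jd\sigma=t^j$ for $0\le j\le d$.*

*(ii) For given $i\le d$: $\|\sigma\|\le Ba^{-i}$, and $\int\lambda^jd\sigma=\mathbf 1_{\{j=i\}}$ for $0\le j\le d$.*

*Proof.* By Bernstein's inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max|\zeta\pm\sqrt{\zeta^2-1}|^d$ at every complex $\zeta$. For $|\zeta-1|\le r$, this is at most $(1+r+\sqrt{2r+r^2})^d\le e^{d\sqrt{2r}}$.

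Substitute $\zeta=1-2(\lambda-a)/\xi$ and $r=4a/\xi$. A polynomial of degree at most $d$ that is bounded by $1$ on $[a,a+\xi]$ is then bounded by $B$ on the disc $|\lambda|\le a$. By Cauchy's estimate, its $i$-th coefficient has modulus at most $Ba^{-i}$. This bounds the norms of the two linear functionals in question. The theorems of Hahn–Banach and Carathéodory represent them by measures as claimed. ∎

For an integer $J\ge2$, define
$$R_J(\lambda)=\frac{P_{JL}(\lambda)-1}{J\lambda}.$$
Take a $\mathrm{Poisson}(\alpha/(J\lambda))$ number of independent random genomes of length $JL$ and coverage $\lambda$. Their reads have law $\exp(\alpha R_J(\lambda))$, and their expected total intensity is $\alpha$. The next result expresses each $\rho_{i+1}$, up to a small error, as a signed combination of such exponents.

**Proposition 7.** *For integers $1\le i\le D$, there is a finitely supported signed measure $\alpha_i$ on pairs $(J,\lambda)$, with $J\ge2$ and $\lambda\ge1/(100D)$, such that*
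$$\|\alpha_i\|\le B_i:=\Big(\frac{10^5D}i\Big)^i,\qquad\Big\|\int R_J(\lambda)\,d\alpha_i-\rho_{i+1}\Big\|\le2^{1-D}B_i .$$

*Proof.* By (6), $R_J(\lambda)=\sum_rR_{J,r}\lambda^r$ for all $\lambda$, with $\|R_{J,r}\|\le2(2J)^r/r!$.

By Proposition 5, for $J\ge i+2$ the coefficient $R_{J,i}$ is a polynomial in $J$ of degree at most $i$, whose value at $J=0$ is $\rho_{i+1}$. Lagrange interpolation gives
$$\rho_{i+1}=\sum_{J=i+2}^{2i+2}a_JR_{J,i},\qquad\sum_J|a_J|\le\frac{(2i+2)^i\,2^i}{i!}\le30^i .$$

Apply Proposition 6(ii) with $d=D$, $a=i/(100D)$, and $\xi=D/(100i)$. The resulting measure $\sigma$ has norm at most $(100e^3D/i)^i$. Set $\alpha_i(J,\lambda)=a_J\,\sigma(\lambda)$, so that $\|\alpha_i\|\le B_i$.

The terms of $R_J$ of degree at most $D$ integrate exactly to $\rho_{i+1}$. On the support of $\alpha_i$ we have $J\le4i$ and $\lambda\le D/(50i)$, so $2J\lambda\le0.16D$. There the remaining terms have norm at most $\sum_{r>D}2(0.16e)^r\le2^{1-D}$. ∎

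### 4.3 Two Indistinguishable Communities

*Proof of Theorem 2.* We choose new parameters:
$$m=\lceil\ln(1/\beta)\rceil,\qquad D=\lceil2\ln T\rceil,\qquad b=\frac{m}{10^6D},$$
$$t_1=\frac b2\Big(\frac\eta{6m}\Big)^2,\qquad t_0=\frac{\eta t_1}5,\qquad n=\frac{t_1T}4 .$$
Then $m<D$, $n2^{-D}=o(1)$, and $n=\Theta_\eta\big(T/(\ln T\ln(1/\beta))\big)$. We show that $n/2$ reads do not suffice.

*Abundances.* Apply Proposition 6(i) with $d=m$, $a=t_1$, $\xi=b/2$, and $t=t_0$. The measure $\sigma=\sigma^+-\sigma^-$ has total mass $1$ and norm at most $e^{\eta/2}\le1+\eta$. So $\sigma^-$ has mass at most $\eta/2$.

Let $\mu_1=\sigma^+$, and let $\mu_0$ be $\sigma^-$ plus a unit mass at $t_0$. These two measures have the same mass, which lies in $[1,1+\eta/2]$. They are supported in a set $\mathcal L\subset(0,b]$ of at most $m+3$ points. The moment differences $\Delta_i=\int\lambda^i\,d(\mu_1-\mu_0)$ vanish for $i\le m$, and $|\Delta_i|\le2b^i$ for all $i$.

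Define $\alpha=n\sum_{i=m+1}^D\Delta_i\alpha_i$. For $i>m$ we have $b^iB_i\le10^{-i}$, and therefore
$$\|\alpha\|\le n\sum_{i=m+1}^D|\Delta_i|B_i\le n10^{-m}\le n\beta^2.\tag{7}$$

*Genomes.* For $e\in\{0,1\}$, community $e$ consists of the following genomes, all with independent uniform letters.

- For each $\lambda\in\mathcal L$, there is one *long* genome of coverage $\lambda$ and length
$$G_{e,\lambda}=\lfloor nL\mu_e(\lambda)/\lambda\rfloor+(D+2)L.$$
- For each pair $(J,\lambda)$, there is a Poisson number of *short* genomes of length $JL$ and coverage $\lambda$. The mean of this number is $\alpha^+(J,\lambda)/(J\lambda)$ if $e=0$, and $\alpha^-(J,\lambda)/(J\lambda)$ if $e=1$.

Let $Z$ be the total intensity. A position of a genome of coverage $\lambda$ receives weight $\lambda/(LZ)$. The intensity of the long genome of coverage $\lambda$ lies between $n\mu_e(\lambda)$ and $n\mu_e(\lambda)+(D+2)b$. The total excess over $n\mu_e(\mathcal L)$ is thus $o(n)$.

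*The samples have almost the same law.* Let $Q_e$ be the law of a bag of $\mathrm{Poisson}(Z)$ reads, averaged over the construction. Then $Q_e=\exp(\Psi_e)$, where
$$\Psi_e=\sum_{\lambda\in\mathcal L}\frac{G_{e,\lambda}}L\sum_{j\ge1}\rho_{G_{e,\lambda},j}\,\lambda^j+\int R_J(\lambda)\,d\alpha^\pm ,$$
with $\alpha^+$ for $e=0$ and $\alpha^-$ for $e=1$. We bound $\Psi_1-\Psi_0$ in three steps.

First, the terms with $j\ge D+2$ have total norm $O(n2^{-D})=o(1)$.

Second, for $j\le D+1$ all long genomes have the same coefficient $\rho_j$. Also, $(G_{1,\lambda}-G_{0,\lambda})/L$ differs from $n(\mu_1(\lambda)-\mu_0(\lambda))/\lambda$ by at most $1/L$. Since $L\ge3\log_2T\ge m+3$, this rounding costs at most
$$\frac{m+3}L\sum_{j\ge1}(11b)^j\le10^{-4}.$$

Third, what remains of $\Psi_1-\Psi_0$ is
$$n\sum_{i=m+1}^D\Delta_i\Big(\rho_{i+1}-\int R_J(\lambda)\,d\alpha_i\Big).$$
By Proposition 7 and (7), it has norm at most $2^{1-D}n=o(1)$.

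Since $Q_1=Q_0\exp(\Psi_1-\Psi_0)$ and $\|Q_0\|=1$, for large $T$ we get
$$\|Q_1-Q_0\|\le\exp\|\Psi_1-\Psi_0\|-1\le10^{-3}.\tag{8}$$

*The communities have small fragmentation.* By (7) and Markov's inequality, the short genomes have total intensity at most $\beta n/2$, except with probability at most $2\beta$. Assume this event. Then $n\le Z\le2n$. All coverages are at least $\min\{t_0,1/(100D)\}=t_0$, and $\ell\le L\le2\ell$. So the total length of the genomes is at most $2nL/t_0=O_\eta(1/\theta)$.

Every genome has length at least $2k$. Two distinct positions therefore hold the same $k$-mer with probability $|\Sigma|^{-k}\le\theta^3$, because the $k$ required equalities between letters form no cycle. Hence all $k$-mers are distinct, except with probability $O_\eta(\theta)=o(1)$.

In that case each genome is a single unitig, and the fragmentation is at most
$$\frac\beta2+\frac{(m+3)b}n=\frac\beta2+O_\eta\Big(\frac{\ln^3T}T\Big)\le\beta .$$

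*The spectra are opposite.* On the same events, a genome of coverage at least $t_1$ has $k$-mers of frequency at least $t_1/(4n\ell)=\theta$. The genome of coverage $t_0$ has $k$-mers of frequency at most $t_0/(n\ell)<\eta\theta$. For $\beta_0\le\eta/2$ and large $T$, it follows that
$$F(\theta)\ge1-\beta/2-o(1)\ge1-\eta\quad\text{if }e=1,$$
$$F(\eta\theta)\le\eta/2+\beta/2+o(1)\le\eta\quad\text{if }e=0.$$

*Conclusion.* Suppose that an algorithm distinguishes the two cases from at most $n/2$ reads. Given a bag with law $Q_e$, feed it the reads in random order. Conditionally on the community, these are independent reads, and there are enough of them with probability $1-o(1)$. For each $e$, the algorithm then returns $e$ with probability at least $2/3-2\beta-o(1)$. For small $\beta_0$ and large $T_0$, this contradicts (8). ∎

## 5 Application to Metagenomics: Histograms and Ecological Distances

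We now return to the setting of [15], where the datasets already exist and we wish to read only part of them. Let $\mathcal D_1,\mathcal D_2$ be independent datasets of $T$ reads each, drawn from $\mathcal C_1,\mathcal C_2$. Each contains $t=T\ell$ occurrences of $k$-mers. Let $o_d(A)$ be the number of occurrences of $A$ in $\mathcal D_d$. A *count statistic* is a quantity
$$\Phi=\frac1t\sum_A\phi(o_1(A),o_2(A)),$$
where $\phi(0,0)=0$ and $\phi$ changes by at most $1$ when one argument changes by $1$.

The choice $\phi(a,b)=\mathbf 1_{\{a\ge j\}}$ counts the $k$-mers that occur at least $j$ times in $\mathcal D_1$. This gives the cumulative histogram and, for $j=1$, the number of distinct $k$-mers. The choice $\phi(a,b)=|a-b|/2$ gives the Bray–Curtis distance. The numerator and denominator of the Jaccard index, each divided by $t$, are count statistics as well.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$, let $T$ be sufficiently large, and consider pairs of communities whose pooled fragmentation is at most $\beta$.*

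*(a) If $\beta\le c'\varepsilon^2$, for an absolute constant $c'>0$, then every count statistic can be estimated with expected error at most $\varepsilon$ from a fraction*
$$O\!\left(\frac1{\varepsilon^2\ln T\,\ln\min\{1/\beta,T\}}\right)$$
*of the reads.*

*(b) If $T^{-1/2}\le\beta\le\beta_0(\varepsilon)$ and $3\log_2t\le k\le\ell$, then a fraction $\Omega_\varepsilon\big(1/(\ln T\ln(1/\beta))\big)$ of the reads is necessary to estimate the Bray–Curtis distance within $\varepsilon$ with probability $3/4$. The same holds for estimating the number of distinct $k$-mers within $\varepsilon t$.*

*Proof.* (a) Take $\theta=1/t$. Subtracting $\phi(1,0)a+\phi(0,1)b$ from $\phi(a,b)$ changes $\Phi$ by a known constant. We may therefore assume that $\phi$ vanishes at $(0,0)$, $(1,0)$, and $(0,1)$, and has increments at most $2$.

Let $H(u)=\mathbb E\,\phi(N_1,N_2)$ for independent $N_d\sim\mathrm{Poisson}(u_d)$. The first and second partial derivatives of $H$ are expected finite differences of $\phi$, so they are $O(1)$. Moreover, $H$ and its gradient vanish at $0$. Hence $h(u)=2H(u)/|u|$ is $O(1)$-regular. By Theorem 1, it suffices to show that
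$$\mathbb E|\Phi-S(h)|=O(\beta+T^{-1/2}).\tag{9}$$

Adding or removing one read changes $\Phi$ by at most $2/T$. So $\mathbb E|\Phi-\mathbb E\Phi|=O(T^{-1/2})$ by the Efron–Stein inequality. For the same reason, $\mathbb E\Phi$ changes by $O(T^{-1/2})$ if the datasets are given independent $\mathrm{Poisson}(T)$ sizes.

After this change, a $k$-mer that cannot occur twice in a read has independent $\mathrm{Poisson}(f_d(A)/\theta)$ counts. It then contributes the same amount to $\mathbb E\Phi$ and to $S(h)$.

If $A$ can occur twice in a read, its unitig has fewer than $\ell$ $k$-mers. Every read starting with $A$ then contains the end of that unitig. Such $k$-mers have total pooled frequency at most $\beta$, so they contribute $O(\beta)$ to both quantities. This proves (9).

(b) Take $\mathcal C_1=\mathcal C_2$. By (9), each of the two normalized statistics is within $O(\beta+T^{-1/2})$, in expectation, of $\sum_Af(A)\,q(f(A)/\theta)$, where
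$$q(u)=\frac{\mathbb E|N-N'|}{2u}\qquad\text{or}\qquad q(u)=\frac{1-e^{-u}}u,$$
and $N,N'$ are independent $\mathrm{Poisson}(u)$ variables. In both cases $(1-u)_+\le q(u)\le\min\{1,u^{-1/2}\}$. For the first function, this follows from $\min\{N,N'\}\le NN'$ and $\operatorname{Var}(N-N')=2u$.

Apply Theorem 2 with threshold $\theta/\sqrt\eta$ and with $\beta_0\le\eta$. If $F(\theta/\sqrt\eta)\ge1-\eta$, the expected distance of $\Phi$ from $0$ is $O(\eta^{1/4})$. If $F(\sqrt\eta\,\theta)\le\eta$, its expected distance from $1$ is $O(\eta^{1/4})$.

For sufficiently small $\eta$, comparing an estimate with $1/2$ would distinguish the two cases with probability at least $2/3$. The reads that an algorithm inspects are independent reads of the community, even if it chooses their indices adaptively. The bound follows from Theorem 2. ∎

Theorem 3 can also be read as a prediction about reads that have not been sequenced yet. Under its assumptions and for fixed accuracy, $n$ reads predict the number of distinct $k$-mers in a run of
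$$T=\Theta\big(n\,\ln n\,\ln(1/\beta)\big)$$
reads, and cannot do so for runs of a larger order. When $\beta$ is polynomially small, the extrapolation factor is $\Theta(\ln^2n)$. For independent labels it is $\Theta(\ln n)$ [14, 20].

## 6 Conclusion

For error-free uniform reads, fixed accuracy, and the parameter range of Corollary 1, we determined the number of reads needed to approximate the spectrum of frequent $k$-mers. The saving over listing them is the product of two logarithms. One is the classical gain in estimating the unseen. The other comes from overlaps, and is set by the fragmentation of the de Bruijn graph.

Our results concern the number of reads. We have not optimized the running time or the constants, which are large, and we make no claim about practical performance. It remains open to handle sequencing errors and uneven coverage within a genome, to adapt to an unknown $\beta$, and to find the optimal dependence on the accuracy.
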